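# Mollifier smoothing of max-min constraints: the role of nestedness

Claude

*Autonomous unpublished manuscript*

**Abstract** Jongen and Stein proved that mollifying the minimum of finitely many inequality constraints preserves nondegenerate Karush–Kuhn–Tucker (KKT) points and their Morse indices. We determine how far this theorem extends when the constraints are combined by an arbitrary max-min function, that is, by both 'and' and 'or'. We assume $C^2$ data, a compact feasible set, the Mangasarian–Fromovitz condition and nondegenerate KKT points. The theorem holds at every KKT point whose active constraints are *nested*, that is, can be combined one at a time. This is shown for all strictly log-concave mollifiers, including the standard one. Conversely, for each non-nested max-min function of $p$ constraints and each mollifier in dimension $n\ge p$, there is a problem in which a KKT point splits into at least two, and the splitting is stable under perturbations of the data.

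**Keywords** Disjunctive optimization · Smoothing · Mollifier · Log-concavity · Morse index

**AMS subject classifications** 90C31 · 90C30 · 57R12 · 06E30

## 1 Introduction

This article deals with problems of the form

$$P:\qquad \min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad G(x):=\ell(g_1(x),\dots,g_p(x))\ge 0,$$

where $f$ and $g_i$, $i\in I=\{1,\dots,p\}$, belong to $C^2(\mathbb R^n,\mathbb R)$, and $\ell$ is built from the coordinates of $\mathbb R^p$ by taking maxima and minima. The feasible set $M=\{x\mid G(x)\ge0\}$ is thus formed from the sets $\{g_i\ge0\}$ by unions and intersections. The choice $\ell=\min$ gives ordinary nonlinear programming.

For $\ell=\min$, Jongen and Stein [10, 11] replace $G$ by its convolution $G^\varepsilon$ with the standard mollifier. Under compactness and regularity assumptions they show that, for small $\varepsilon$, each KKT point of $P$ corresponds to exactly one KKT point of the smoothed problem, with the same Morse index [11, Theorem 3.7]. Their proof relies on the fact that all kinks of a minimum bend in the same direction. If maxima occur as well, the Hessian of $G^\varepsilon$ contains terms of order $1/\varepsilon$ with both signs, and these may cancel.

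Under the same assumptions, we show that the theorem nevertheless holds for all *nested* functions $\ell$, such as

$$\min\{y_1,\dots,y_k,\max\{y_{k+1},\dots,y_p\}\}\qquad\text{or}\qquad \max\{y_5,\min\{y_4,\max\{y_3,\min\{y_2,y_1\}\}\}\}.$$

The number of alternations is arbitrary, and only the constraints active at the KKT point need to be nested. Cancellation is prevented by the log-concavity of the standard mollifier, a property not used in [11]. We also show that the class is maximal: if $\ell$ is not nested and $n\ge p$, then no mollifier gives a one-to-one correspondence for all data.

Critical point theory for disjunctive problems is due to Jongen, Rückmann and Stein [9], and Morse theory for general max-min functions is developed in [1]. Lämmel and Shikhman [12] follow indices along a disjunctive regularization of complementarity constraints. First order consistency of convolution smoothing is treated in [3, 8], and blow-ups of mollified piecewise smooth functions in [4]. To our knowledge, neither the number nor the indices of the KKT points of a mollified max-min constraint have been determined beyond the case $\ell=\min$.

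We take from [11] the rescaling $x=\bar x+\varepsilon d$ and the idea of matching the normalized multipliers with the masses that the mollifier assigns to certain cones. In Boolean terms, nested functions are the monotone decision lists of [14], compare [7].

## 2 Preliminaries

### 2.1 Max-min functions

By distributivity, $\ell$ can be written as $\ell(y)=\max_{K\in\mathcal K}\min_{i\in K}y_i$ with a nonempty family $\mathcal K$ of nonempty subsets of $I$. Such a *max-min function* is positively homogeneous and has Lipschitz constant one in the maximum norm. With $e=(1,\dots,1)^\top$ it satisfies $\ell(y+te)=\ell(y)+t$.

We call $K\subset I$ *true* if it contains a member of $\mathcal K$, and *false* otherwise. The true sets determine $\ell$, since

$$\ell(y)\ge t\iff \{i\mid y_i\ge t\}\ \text{is true}.\tag{2.1}$$

An index $i$ is *essential* if $\ell$ depends on $y_i$. The *cell* $C_i$ consists of all $y$ with pairwise distinct entries and $\ell(y)=y_i$. The cells are open and disjoint, and they cover $\mathbb R^p$ up to finitely many hyperplanes. On $C_i$ the gradient of $\ell$ is the unit vector $e_i$.

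Given disjoint sets $I^+,I^-\subset I$, declare a subset $K$ of the remaining indices true if $K\cup I^+$ is true for $\ell$. If both true and false sets occur, this defines a max-min function of the remaining variables. It is called the *minor* obtained by fixing $I^+$ to true and $I^-$ to false. For $w\in\mathbb R^p$ let $\ell[w]$ be the minor with $I^+=\{i\mid w_i>\ell(w)\}$ and $I^-=\{i\mid w_i<\ell(w)\}$. By (2.1), $\ell$ and $\ell[w]$ coincide near $w$. In particular:

(L) If at most two entries of $w$ equal $\ell(w)$, then near $w$ the function $\ell$ is a single coordinate, or the maximum or minimum of two coordinates which agree at $w$.

**Definition 2.1** *A max-min function is called nested if its essential variables can be numbered $y_1,\dots,y_q$ such that $\ell=\ell_q$, where*

$$\ell_1=y_1,\qquad \ell_k=\max\{\ell_{k-1},y_k\}\quad\text{or}\quad \ell_k=\min\{\ell_{k-1},y_k\},\qquad k=2,\dots,q.$$

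*The number of maximum steps is denoted by $\kappa(\ell)$.*

Let $k_1<\dots<k_\kappa$ be the maximum steps, and put $k_0=1$. Induction on $q$ gives

$$\ell=\max_{0\le r\le\kappa}\tau_r,\qquad \tau_r=\min\{y_j\mid j=k_r,\ \text{or } j>k_r \text{ is a minimum step}\}.\tag{2.2}$$

Hence $\kappa(\ell)+1$ is the number of minimal true sets, so that $\kappa(\ell)$ does not depend on the representation. Another induction on $q$ shows that minors of nested functions are nested.

### 2.2 Regularity concepts

Write $g=(g_1,\dots,g_p)^\top$. If $G(x)=0$, we call $\ell[g(x)]$ the *local function* at $x$, and its essential indices form the *active index set* $I_0(x)$. Then $g_i(x)=0$ for $i\in I_0(x)$, and near $x$ the function $G$ is the local function applied to $g_{I_0(x)}$. If $G(x)>0$ we put $I_0(x)=\emptyset$. For all $x'\in M$ near $x\in M$ we have $I_0(x')\subset I_0(x)$.

The *Mangasarian–Fromovitz condition* (MFCQ) holds at $\bar x\in M$ if some vector $\xi$ satisfies $Dg_i(\bar x)\xi>0$ for all $i\in I_0(\bar x)$. We call $\bar x\in M$ a *KKT point* if

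$$\nabla f(\bar x)=\sum_{i\in I_0(\bar x)}\bar\lambda_i\nabla g_i(\bar x)\quad\text{with}\quad\bar\lambda_i\ge0 .$$

Put $L=f-\sum_{i\in I_0(\bar x)}\bar\lambda_ig_i$, and let the columns of $V$ form a basis of $\ker Dg_{I_0(\bar x)}(\bar x)$. The KKT point is *nondegenerate* if

- (LICQ) the vectors $\nabla g_i(\bar x)$, $i\in I_0(\bar x)$, are linearly independent,
- (SCS) $\bar\lambda_i>0$ for all $i\in I_0(\bar x)$,
- (SOC) $V^\top D^2L(\bar x)V$ is nonsingular.

In this case the map

$$N(x,\lambda)=\big(\nabla f(x)-Dg_{I_0(\bar x)}(x)^\top\lambda,\ g_{I_0(\bar x)}(x)\big)\tag{2.3}$$

has a nonsingular Jacobian at its zero $(\bar x,\bar\lambda)$.

The *quadratic index* $QI(\bar x)$ is the number of negative eigenvalues of $V^\top D^2L(\bar x)V$. We call $\bar x$ *nested* if $G(\bar x)>0$ or if the local function at $\bar x$ is nested. The *Morse index* of a nested nondegenerate KKT point is

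$$QI(\bar x)+\kappa(\ell[g(\bar x)]),$$

where the second term is zero for $G(\bar x)>0$. This term is the contribution of the active disjunctions known from [9], compare [12, Definition 2.9]. For $\ell=\min$ it vanishes, and the Morse index is the one used in [11].

### 2.3 Mollifiers

A *mollifier* is a function $\eta\in C^\infty(\mathbb R^n,[0,\infty))$ with integral one and support in the closed unit ball. We put

$$G^\varepsilon(x)=\int\eta(z)\,G(x-\varepsilon z)\,dz,\qquad\varepsilon>0 .$$

We call $\eta$ *strictly log-concave* if the set $\{\eta>0\}$ is convex and $D^2\log\eta$ is negative definite on it. The standard mollifier equals $C\exp(1/(\|z\|^2-1))$ on the open unit ball. It is strictly log-concave, because there $-\log\eta(z)=\text{const}+\sum_{j\ge1}\|z\|^{2j}$.

A nonnegative function is *log-concave* if its logarithm, with $\log0=-\infty$, is concave.

**Theorem 2.2 (Prékopa [13])** *If $\varphi(y,z)$ is log-concave in $(y,z)$, then $\int\varphi(y,z)\,dz$ is log-concave in $y$.*

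We also use three properties of the Brouwer degree [6]. It is homotopy invariant. At a regular value it is the sum of the signs of the Jacobian determinants. A local homeomorphism has local degree $\pm1$.

## 3 The smoothing approach

### 3.1 Main results

The assumptions are those of [11], read with the definitions of Sect. 2.2.

**Assumption 3.1** *$M$ is nonempty and compact.*

**Assumption 3.2** *Every point of $M$ satisfies MFCQ.*

**Assumption 3.3** *Every KKT point of $P$ is nondegenerate.*

The smoothed problem is

$$P^\varepsilon:\qquad\min_{x\in\mathbb R^n}f(x)\quad\text{subject to}\quad G^\varepsilon(x)\ge0,$$

and its feasible set is denoted by $M^\varepsilon$. The first theorem needs no restriction on $\ell$ or $\eta$.

**Theorem 3.4** *Let Assumptions 3.1–3.3 hold, and let $\eta$ be any mollifier.*

*(a) The sets $M^\varepsilon$ tend to $M$ in the Hausdorff distance, and they satisfy MFCQ at all points for small $\varepsilon>0$.*

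*(b) The problem $P$ has finitely many KKT points.*

*(c) Any neighborhood of the set of these points contains all KKT points of $P^\varepsilon$ for small $\varepsilon>0$.*

The next two theorems are our main results.

**Theorem 3.5** *Let $\eta$ be strictly log-concave, and let $\bar x$ be a nested nondegenerate KKT point of $P$. Then every sufficiently small neighborhood of $\bar x$ contains exactly one KKT point $x^\varepsilon$ of $P^\varepsilon$ for all sufficiently small $\varepsilon>0$. This point is nondegenerate and has the same Morse index as $\bar x$. Moreover, $x^\varepsilon=\bar x+\varepsilon\bar d+o(\varepsilon)$ for some $\bar d\in\mathbb R^n$.*

For $\ell=\min$ and the standard mollifier, Theorems 3.4 and 3.5 contain [11, Theorem 3.7].

**Theorem 3.6** *Suppose that $\ell$ is not nested and that $n\ge p$, and let $\eta$ be any mollifier. Then there are $C^\infty$ data $f,g$ satisfying Assumptions 3.1–3.3, and a KKT point $\bar x$, with the following property. For all small $\varepsilon>0$ the problem $P^\varepsilon$ has two distinct nondegenerate KKT points which both tend to $\bar x$ as $\varepsilon\to0$.*

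*Every problem with the same $\ell$ whose data are sufficiently $C^2$-close to $f,g$ near $\bar x$ also has a nondegenerate KKT point with this property.*

Let us say that mollification *preserves the KKT points* of $P$ if each of them has a neighborhood which contains exactly one KKT point of $P^\varepsilon$ for all small $\varepsilon>0$.

**Corollary 3.7** *Let $\eta$ be strictly log-concave, and consider problems satisfying Assumptions 3.1–3.3.*

*(a) Fix $\ell$ and $n\ge p$. Mollification preserves the KKT points of all such problems if and only if $\ell$ is nested. In that case it also preserves their Morse indices.*

*(b) Suppose that $\ell$ has an expression in which each variable occurs at most once. For $n\le3$, mollification preserves KKT points and Morse indices. For each $n\ge4$ this fails for some problem with $\ell(y)=\max\{\min\{y_1,y_2\},\min\{y_3,y_4\}\}$.*

*Proof* Part (a) follows from Theorems 3.5 and 3.6, since minors of nested functions are nested.

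In part (b), each local function has an expression in which every essential variable occurs once and no other variable occurs. For $n\le3$, LICQ allows at most three such variables at a KKT point, so the local function is nested. The displayed function is not nested: in a nested function, the last variable forms a true singleton or has a false complement. □

We prove Theorem 3.4 in Sect. 3.2. Section 3.3 reduces the local problem to a model equation. Sections 3.4 and 3.5 solve this equation in the nested case, and Sect. 3.6 treats the remaining functions.

### 3.2 The gradient of $G^\varepsilon$ and limits of KKT points

**Lemma 3.8** *Let $G(\bar x)=0$. There is a constant $c$ such that, for all $x$ near $\bar x$ and all small $\varepsilon>0$, one can find weights $m_i\ge0$, $i\in I_0(\bar x)$, with sum one and*

$$\Big\|\nabla G^\varepsilon(x)-\sum_{i\in I_0(\bar x)} m_i\nabla g_i(x)\Big\|\le c\varepsilon,\qquad |g_i(x)-G^\varepsilon(x)|\le c\varepsilon\ \text{ whenever } m_i>0 .$$

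*Proof* For $x'$ near $\bar x$ let $i(x')$ be the least index $i\in I_0(\bar x)$ with $G(x')=g_i(x')$. The gradient of the Lipschitz function $G-g_i$ vanishes almost everywhere on its zero set. Hence $\nabla G(x')=\nabla g_{i(x')}(x')$ almost everywhere.

Let $m_i$ be the integral of $\eta$ over $\{z\mid i(x-\varepsilon z)=i\}$. The first estimate follows from $\nabla G^\varepsilon(x)=\int\eta(z)\nabla G(x-\varepsilon z)\,dz$, since the gradients $\nabla g_i$ are locally Lipschitz. If $m_i>0$, then $g_i$ and $G$ agree at a point within distance $\varepsilon$ of $x$. Together with $G^\varepsilon(x)-G(x)=O(\varepsilon)$ this gives the second estimate. □

*Proof of Theorem 3.4* If $x$ has distance greater than $\varepsilon$ from $M$, then $G^\varepsilon(x)<0$. Conversely, by MFCQ the set $\{G>0\}$ is dense in the compact set $M$, and each of its points belongs to $M^\varepsilon$ for small $\varepsilon$. This proves Hausdorff convergence.

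Let $\varepsilon_\nu\to0$ and $x^\nu\in M^{\varepsilon_\nu}$. Along a subsequence, $x^\nu\to x^*\in M$. Suppose that $G^{\varepsilon_\nu}(x^\nu)=0$ for all $\nu$. Then $G(x^*)=0$. For an MFCQ vector $\xi$ at $x^*$, Lemma 3.8 shows that $DG^{\varepsilon_\nu}(x^\nu)\xi$ is eventually bounded below by a positive constant. This completes the proof of (a).

If, in addition, the $x^\nu$ are KKT points, the same lower bound shows that their multipliers are bounded. Passing to the limit in Lemma 3.8, we find that $x^*$ is a KKT point of $P$. If instead the constraint is inactive along a subsequence of KKT points, then $\nabla f(x^*)=0$, and $x^*$ is again a KKT point. This proves (c).

For (b), suppose that pairwise distinct KKT points $x^\nu$ of $P$ converge to $x^*$. Eventually $I_0(x^\nu)\subset I_0(x^*)$, and by MFCQ the multipliers $\lambda^\nu$, extended by zeros, are bounded. Hence $x^*$ is a KKT point, and $\lambda^\nu$ tends to its unique multiplier $\lambda^*$. By SCS we have $I_0(x^\nu)=I_0(x^*)$ for large $\nu$. Thus $(x^*,\lambda^*)$ is a nonisolated zero of the corresponding map (2.3), a contradiction. □

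### 3.3 The rescaled KKT system and the Morse index

From now on $\ell$ denotes a max-min function of $q$ essential variables, unless stated otherwise. For a $(q,n)$-matrix $A$ we define the *model function*

$$\Phi_A(y)=\int\eta(z)\,\ell(y-Az)\,dz,\qquad y\in\mathbb R^q .$$

Let $A$ have rank $q$, and put $A^+=A^\top(AA^\top)^{-1}$. A translation of $z$ gives

$$\Phi_A(y)=\int\eta(z+A^+y)\,\ell(-Az)\,dz.\tag{3.1}$$

Hence $\Phi_A$ is $C^\infty$, and its derivatives are continuous in $(A,y)$. Furthermore,

$$\partial_i\Phi_A(y)=\int_{\{z\,\mid\,y-Az\in C_i\}}\eta(z)\,dz,\qquad \Phi_A(y+te)=\Phi_A(y)+t.\tag{3.2}$$

In particular $e^\top\nabla\Phi_A=1$ and $D^2\Phi_A\,e=0$.

Put $Y=\{y\mid e^\top y=0\}$ and $\mathcal S=\{\theta\mid e^\top\theta=1,\ \theta_i>0\text{ for all }i\}$. For $\theta\in\mathcal S$ we consider the *model equation*

$$\nabla\Phi_A(y)=\theta,\qquad y\in Y.\tag{3.3}$$

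A solution $y$ is *regular* if $D^2\Phi_A(y)|_Y$ is nonsingular. Its *sign* is then the sign of $\det D^2\Phi_A(y)|_Y$. For $q=1$ we have $Y=\{0\}$, and there is exactly one solution, which is regular.

**Proposition 3.9** *Let $\eta$ be any mollifier, and let $\bar x$ be a nondegenerate KKT point with $G(\bar x)=0$. Form (3.3) with the local function at $\bar x$ and with*

$$A=Dg_{I_0(\bar x)}(\bar x),\qquad\bar\mu=e^\top\bar\lambda,\qquad\theta=\bar\lambda/\bar\mu .$$

*(a) For small $\varepsilon>0$, each regular solution $\bar y$ gives rise to a nondegenerate KKT point $x^\varepsilon=\bar x+\varepsilon\bar d+o(\varepsilon)$ of $P^\varepsilon$, where $A\bar d=\bar y-\Phi_A(\bar y)e$. Its Morse index is $QI(\bar x)$ plus the number of positive eigenvalues of $D^2\Phi_A(\bar y)$.*

*(b) If (3.3) has finitely many solutions and all are regular, then there is a neighborhood of $\bar x$ which, for small $\varepsilon>0$, contains no other KKT points of $P^\varepsilon$.*

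*Proof* We may assume $\bar x=0$ and $f(0)=0$, and we may discard the inactive constraints. Then $G=\ell(g)$ near $0$, where $\ell$ is the local function. We write $\Phi=\Phi_A$.

*Step 1: expansion.* Define $F_\varepsilon$ and $\gamma_\varepsilon$ by

$$f(\varepsilon d)=\varepsilon\bar\lambda^\top Ad+\varepsilon^2F_\varepsilon(d),\qquad g(\varepsilon d)=\varepsilon Ad+\varepsilon^2\gamma_\varepsilon(d).$$

As $\varepsilon\to0$, these functions converge in $C^2$ on compact sets to $F_0(d)=\frac12d^\top D^2f(0)d$ and to the vector $\gamma_0(d)$ with entries $\frac12d^\top D^2g_i(0)d$. Put

$$r_\varepsilon(z)=\frac{\ell(Az+\varepsilon\gamma_\varepsilon(z))-\ell(Az)}{\varepsilon},\qquad R_\varepsilon=\eta*r_\varepsilon .$$

For bounded $d$ and small $\varepsilon$, homogeneity of $\ell$ yields

$$G^\varepsilon(\varepsilon d)=\varepsilon\Phi(Ad)+\varepsilon^2R_\varepsilon(d).$$

The functions $r_\varepsilon$ are uniformly bounded on compact sets. If $Az\in C_i$, then $r_\varepsilon(z)\to\gamma_{0,i}(z)$, and almost every $z$ satisfies this condition for some $i$. So $r_\varepsilon$ converges locally in $L^1$. Since all derivatives can be placed on $\eta$, the functions $R_\varepsilon$ converge in $C^2$ on compact sets to

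$$R_0(d)=\sum_i\int_{\{z\,\mid\,Ad-Az\in C_i\}}\eta(z)\,\gamma_{0,i}(d-z)\,dz .$$

Introduce coordinates $(y,u)$ by $d=A^+y+Vu$. The domains of integration do not depend on $u$. Hence $R_0$ is a polynomial of degree at most two in $u$, and (3.2) gives

$$D^2_uR_0=\sum_i\partial_i\Phi(y)\,V^\top D^2g_i(0)V.\tag{3.4}$$

*Step 2: the limit system.* After division by $\varepsilon$, the problem $P^\varepsilon$ consists in minimizing $\bar\lambda^\top y+\varepsilon F_\varepsilon$ subject to $\Phi(y)+\varepsilon R_\varepsilon\ge0$. We write down its KKT equations with active constraint and divide the $u$-part by $\varepsilon$. This gives $H_\varepsilon=0$, where

$$H_\varepsilon(y,\mu,u)=\begin{pmatrix}\bar\lambda-\mu\nabla\Phi(y)+\varepsilon\nabla_y(F_\varepsilon-\mu R_\varepsilon)\\ -\Phi(y)-\varepsilon R_\varepsilon\\ \nabla_u(F_\varepsilon-\mu R_\varepsilon)\end{pmatrix}.$$

By Step 1, $H_\varepsilon\to H_0$ in $C^1$ on compact sets.

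The first two components of $H_0$ vanish if and only if $\mu=\bar\mu$, $\nabla\Phi(y)=\theta$ and $\Phi(y)=0$. This means $y=\bar y-\Phi(\bar y)e$ for a solution $\bar y$ of (3.3). By (3.4), the third component is then an affine function of $u$ with the nonsingular matrix $V^\top D^2L(0)V$. The zeros of $H_0$ therefore correspond bijectively to the solutions of (3.3).

At such a zero the Jacobian of $H_0$ is block triangular, with diagonal blocks

$$\begin{pmatrix}-\bar\mu D^2\Phi(\bar y)&-\theta\\-\theta^\top&0\end{pmatrix}\qquad\text{and}\qquad V^\top D^2L(0)V .$$

The first block is nonsingular if and only if $D^2\Phi(\bar y)|_{\theta^\perp}$ is. Both $\theta^\perp$ and $Y$ are complements of $\mathbb Re\subset\ker D^2\Phi(\bar y)$. So the restrictions of $D^2\Phi(\bar y)$ to these two spaces have the same inertia.

Consequently a regular solution $\bar y$ gives a nonsingular zero of $H_0$. By $C^1$ convergence, a fixed neighborhood of this zero contains exactly one zero of $H_\varepsilon$ for small $\varepsilon$, and these zeros converge to it. They define KKT points $x^\varepsilon$ with the stated expansion. Their multipliers tend to $\bar\mu>0$, and $\nabla G^\varepsilon(x^\varepsilon)\to A^\top\theta\neq0$. Thus LICQ and SCS hold.

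*Step 3: the index.* Consider the Hessian of the Lagrangian $\bar\lambda^\top y+\varepsilon F_\varepsilon-\mu(\Phi+\varepsilon R_\varepsilon)$ and the gradient of the constraint at $x^\varepsilon$. Substitute $u=\varepsilon^{-1/2}\tilde u$, which does not affect the inertia. In the variables $(y,\tilde u)$, the mixed block of the Hessian and the $\tilde u$-part of the gradient are $O(\varepsilon^{1/2})$. The Hessian and the gradient therefore converge to

$$\begin{pmatrix}-\bar\mu D^2\Phi(\bar y)&0\\0&V^\top D^2L(0)V\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}\theta\\0\end{pmatrix}.$$

The limit matrix is nonsingular on the limit tangent space $\theta^\perp\times\mathbb R^{n-q}$. Its inertia there persists for small $\varepsilon$, which proves (a).

*Step 4: no other KKT points.* Let $U$ be a small closed ball around $0$ on which $\nabla f\ne0$ and $Dg$ has rank $q$. Let $x\in U$ be a KKT point of $P^\varepsilon$ with multiplier $\mu$. Then the constraint is active. With the weights $m$ from Lemma 3.8 we have

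$$\nabla f(x)=\mu\big(Dg(x)^\top m+O(\varepsilon)\big).$$

The vector $Dg(x)^\top m$ is bounded away from zero. Hence $\mu$ is bounded, and $\lambda=\mu m$ satisfies $\nabla f(x)-Dg(x)^\top\lambda=O(\varepsilon)$.

If $U$ and $\varepsilon$ are small, this forces $\lambda$ to be close to $\bar\lambda$. In particular all $m_i$ are positive, and Lemma 3.8 gives $g(x)=O(\varepsilon)$. Thus $N(x,\lambda)=O(\varepsilon)$. Since $N$ has a Lipschitz inverse near $(0,\bar\lambda)$, we obtain $x=O(\varepsilon)$.

All KKT points in $U$ therefore correspond to zeros of $H_\varepsilon$ in a fixed compact set. As $\varepsilon\to0$, such zeros can accumulate only at zeros of $H_0$. The local uniqueness in Step 2 now proves (b). □

### 3.4 The degree of the model equation

Let $q\ge2$. We call $\Psi\in C^1(\mathbb R^q,\mathbb R)$ *admissible* if $\Psi(y+te)=\Psi(y)+t$ for all $y$ and $t$, and if for some constant $c$

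$$\partial_i\Psi(y)\ne0\quad\Longrightarrow\quad|y_i-\ell(y)|\le c .$$

By (3.2), $\Phi_A$ is admissible for every mollifier and every $A$ of rank $q$. For admissible $\Psi$ and $\theta\in\mathcal S$, the map $\nabla\Psi-\theta$ sends $Y$ to $Y$.

**Lemma 3.10** *The zeros of $\nabla\Psi-\theta$ in $Y$ form a compact set. The degree of this map on large balls is a number $\deg(\ell)$ which depends neither on the admissible function $\Psi$ nor on $\theta\in\mathcal S$.*

*Proof* Join two pairs $(\Psi_0,\theta_0)$ and $(\Psi_1,\theta_1)$ by a line segment, and let $c$ be a common constant for $\Psi_0$ and $\Psi_1$. At a zero $y$ of any map in this homotopy, for each $i$ one of the numbers $\partial_i\Psi_0(y)$, $\partial_i\Psi_1(y)$ is nonzero. Hence $|y_i-\ell(y)|\le c$ for all $i$. As $y\in Y$, this implies $\|y\|_\infty\le2c$, and homotopy invariance applies. □

**Lemma 3.11** *If $\ell$ is nested, then $|\deg(\ell)|=1$.*

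*Proof* We smooth the steps of Definition 2.1 one by one. Let $\rho(t)=(t+1)^2/4$ for $|t|\le1$, and $\rho(t)=\max\{t,0\}$ otherwise. Put $\sigma_k=1$ for maximum steps and $\sigma_k=-1$ for minimum steps. Define

$$\Psi_1=y_1,\qquad t_k=\sigma_k(y_k-\Psi_{k-1}),\qquad\Psi_k=\Psi_{k-1}+\sigma_k\rho(t_k),$$

and let $\Psi=\Psi_q$. Then $\Psi(y+te)=\Psi(y)+t$ and $|\Psi-\ell|\le q$. With $a_1=1$ and $a_k=\rho'(t_k)$ for $k\ge2$ we have

$$\partial_k\Psi=a_k\prod_{j>k}(1-a_j).\tag{3.5}$$

Suppose that $\partial_k\Psi\neq0$. Then $k=1$ or $t_k>-1$, so that $|\Psi_k-y_k|\le1$. For $j>k$ we have $t_j<1$, so that $|\Psi_j-\Psi_{j-1}|\le1$. Hence $|y_k-\ell(y)|\le2q$, and $\Psi$ is admissible.

The triangular map $y\mapsto(t_2,\dots,t_q)$ is a homeomorphism from $Y$ onto $\mathbb R^{q-1}$. By (3.5), $\nabla\Psi$ belongs to $\mathcal S$ exactly if all $t_k$ lie in $(-1,1)$, and (3.5) maps this open cube homeomorphically onto $\mathcal S$. So $\nabla\Psi-\theta$ has one zero in $Y$, near which it is a homeomorphism. □

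### 3.5 The Hessian of the model function in the nested case

Let $\ell$ be nested with $q\ge2$ and $\kappa=\kappa(\ell)$. Fix a matrix $A$ of rank $q$ and a point $y$. For $\psi\in C_c^\infty(\mathbb R^n)$ let $Q(\psi)$ be the Hessian at $y$ of the function

$$y'\mapsto\int\psi(z)\,\ell(y'-Az)\,dz,$$

restricted to $Y$. The form $Q(\psi)$ depends linearly on $\psi$, and $Q(\eta)=D^2\Phi_A(y)|_Y$. We write $t_+=\max\{t,0\}$.

**Lemma 3.12** *If $\psi$ is log-concave, then $Q(\psi)$ has at most $\kappa$ positive and at most $q-1-\kappa$ negative eigenvalues.*

*Proof* We use the concave functions $\tau_r$ from (2.2). For $r<s$, every variable of $\tau_s$ other than $y_{k_s}$ also occurs in $\tau_r$. Therefore $(\tau_r-\tau_s)_+=(\tau_r-y_{k_s})_+$, and

$$\max_{s\ge r}\tau_s-\max_{s>r}\tau_s=\min_{s>r}(\tau_r-\tau_s)_+=(c_r)_+,\qquad c_r:=\tau_r-\max_{s>r}y_{k_s}.$$

Each $c_r$ is concave, and summation over $r$ gives

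$$\ell=\tau_\kappa+\sum_{r=0}^{\kappa-1}(c_r)_+.\tag{3.6}$$

The concave term $\tau_\kappa$ makes a negative semidefinite contribution to $Q(\psi)$. The positive part of a concave function is log-concave. By Theorem 2.2, each of the smooth functions

$$\phi_r(y')=\int\psi(z)\,(c_r)_+(y'-Az)\,dz=\int\psi(z+A^+y')\,(c_r)_+(-Az)\,dz$$

is therefore log-concave. If $\phi_r(y)>0$, it follows that

$$v^\top D^2\phi_r(y)v\le (D\phi_r(y)v)^2/\phi_r(y)\quad\text{for all }v.$$

If $\phi_r(y)=0$, then $\psi(\cdot+A^+y)$ vanishes on the open set $\{z\mid c_r(-Az)>0\}$, and so do its derivatives. In this case $D^2\phi_r(y)=0$.

Thus $Q(\psi)$ is negative semidefinite on the common kernel of the $\kappa$ linear forms $D\phi_r(y)$. This proves the first bound.

The function $w\mapsto-\ell(-w)$ is nested, with maximum and minimum steps interchanged. By (3.6), $-\ell$ is therefore the sum of a concave function and of $q-1-\kappa$ positive parts of concave functions. The same argument gives the second bound. □

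These bounds do not yet exclude zero eigenvalues. To exclude them we vary the mollifier.

**Lemma 3.13** *Let $\{\eta>0\}$ be convex, and let $\nabla\Phi_A(y)\in\mathcal S$. Then there is a smooth function $\chi$, with compact support in $\{\eta>0\}$, such that $Q(\chi)$ is positive definite.*

*Proof* The set $E=\{y-Az\mid\eta(z)>0\}$ is open and convex, and by (3.2) it meets every cell. Remove from $E$ all points which lie on more than one of the hyperplanes $\{w_i=w_j\}$. The removed points lie in finitely many subspaces of codimension two. So the remaining open set $E'$ is connected, and it still meets every cell.

Property (L) applies at each point of $E'$. Call $\{i,j\}$ an *edge* if, near some $w\in E'$ with $w_i=w_j$, the function $\ell$ is the maximum or the minimum of the coordinates $i$ and $j$. The resulting graph on $\{1,\dots,q\}$ is connected. Otherwise, let $J$ be one of its components. The points near which $\ell$ depends only on coordinates in $J$, and those near which it depends only on the other coordinates, would split $E'$ into two nonempty open sets.

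For each edge choose such a point $w=y-A\zeta$ with $\eta(\zeta)>0$. Put $\sigma_{ij}=1$ if $\ell$ is a maximum near $w$, and $\sigma_{ij}=-1$ otherwise. Let $\chi_{ij}\ge0$ be smooth, positive at $\zeta$, and supported in a small ball around $\zeta$.

Put $a=e_i-e_j$. For $y'$ near $y$ and $z$ in the support of $\chi_{ij}$, the value $\ell(y'-Az)$ equals an affine function plus $\frac12\sigma_{ij}|a^\top(y'-Az)|$. Hence

$$Q(\chi_{ij})[v,v]=\sigma_{ij}\,\beta_{ij}\,(v_i-v_j)^2,$$

where $\beta_{ij}$ is the density at $a^\top y$ of the image of the measure $\chi_{ij}\,dz$ under $z\mapsto a^\top Az$. We have $\beta_{ij}>0$, because $a^\top A\zeta=a^\top y$.

For $\chi=\sum\sigma_{ij}\chi_{ij}$, summed over all edges, we obtain $Q(\chi)[v,v]=\sum\beta_{ij}(v_i-v_j)^2$. Since the graph is connected, this form is positive definite on $Y$. □

**Proposition 3.14** *Let $\ell$ be nested, let $\eta$ be strictly log-concave, and let $A$ have rank $q$. For every $\theta\in\mathcal S$ the equation (3.3) has exactly one solution $\bar y$. It is regular, and $D^2\Phi_A(\bar y)$ has exactly $\kappa(\ell)$ positive eigenvalues.*

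*Proof* The case $q=1$ is trivial, so let $q\ge2$. Let $y$ be any solution, and choose $\chi$ by Lemma 3.13. On the support of $\chi$, the function $\eta$ is bounded away from zero and $D^2\log\eta$ is uniformly negative definite. Hence $\eta+\delta\chi$ and $\eta-\delta\chi$ are log-concave for small $\delta>0$.

Let $n_+,n_-,n_0$ be the numbers of positive, negative and zero eigenvalues of $Q(\eta)$. The form $Q(\eta)+\delta Q(\chi)$ is positive definite on a subspace of dimension $n_++n_0$. Likewise, $Q(\eta)-\delta Q(\chi)$ is negative definite on a subspace of dimension $n_-+n_0$. Lemma 3.12 yields

$$n_++n_0\le\kappa,\qquad n_-+n_0\le q-1-\kappa .$$

Since $n_++n_-+n_0=q-1$, we conclude $n_0=0$ and $n_+=\kappa$.

So all solutions are regular and have the same sign $(-1)^{q-1-\kappa}$. Their number is therefore $|\deg(\ell)|$, which equals one by Lemma 3.11. □

For three variables, the statement on the Hessian is closely related to Ball's Busemann-type inequality for log-concave functions [2].

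*Proof of Theorem 3.5* If $G(\bar x)>0$, then $G^\varepsilon>0$ on a fixed neighborhood of $\bar x$ for small $\varepsilon$, and we may take $x^\varepsilon=\bar x$. If $G(\bar x)=0$, the assertion follows from Propositions 3.9 and 3.14. □

### 3.6 Functions which are not nested

We first identify the minimal obstructions. The functions of type (I) below appear as forbidden minors in [15]. Those of type (II) correspond to the three forbidden subgraphs of threshold graphs [5]. We include a short proof of the statement we need.

**Lemma 3.15** *A max-min function which is not nested has a minor $\ell$, in $q$ essential variables, which after renumbering is of one of the following types:*

*(I) $q\ge3$, and $\ell(y)$ is the median of $y_1$, $\min_{i\ge2}y_i$ and $\max_{i\ge2}y_i$;*

*(II) $q=4$, and*

$$\max\{\min\{y_1,y_2\},\min\{y_3,y_4\}\}\le\ell(y)\le\min\{\max\{y_1,y_3\},\max\{y_2,y_4\}\}.$$

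*Proof* Choose a non-nested minor $\ell$ with the least number $q$ of variables. Then all variables are essential, and $q\ge3$. Call a set *blocking* if its complement is false. Every true set meets every blocking set.

No singleton $\{i\}$ is true. Otherwise $\ell$ would be the maximum of $y_i$ and a smaller minor, and hence nested. In the same way, no singleton is blocking.

Fixing an index $k$ to true therefore gives a minor, which is nested. Its last variable $j$ forms a true or a blocking singleton of that minor. In the second case $\{j\}$ would also be blocking for $\ell$. So $\{j,k\}$ is true for $\ell$. Dually, each $k$ lies in a blocking pair.

Thus the graph $\Gamma$ of true pairs and the graph $\Gamma^*$ of blocking pairs have no isolated vertices, and each edge of $\Gamma$ meets each edge of $\Gamma^*$.

If $q=3$, all singletons are false and all pairs are true, which is type (I). So let $q\ge4$.

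Suppose that one of the graphs contains two disjoint edges. Then the other one lies in the 4-cycle of pairs which meet both edges. As it has no isolated vertices, we have $q=4$, and it contains two opposite edges of this cycle. After renumbering, $\{1,2\}$ and $\{3,4\}$ are true, while $\{1,3\}$ and $\{2,4\}$ are blocking. By (2.1) this is type (II).

Otherwise any two edges of $\Gamma$ meet, and likewise for $\Gamma^*$. Since $q\ge4$, both graphs are then stars containing all vertices. They have the same center, say $1$, because different centers would give disjoint edges. A set containing $1$ is then true exactly if it contains a further index. A set not containing $1$ is true exactly if it equals $\{2,\dots,q\}$. This is type (I). □

Next we let $A$ approach a matrix of rank one, so that $\Phi_A$ averages $\ell$ along a line. Let $n\ge q\ge2$, and let $\beta(t)=\int\eta(t,z_2,\dots,z_n)\,dz_2\cdots dz_n$.

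We call a line $h(t)=b+ts$ in $\mathbb R^q$ *simple* if its components are pairwise distinct affine functions and no three of them agree at any $t$. The function $t\mapsto\ell(h(t))$ is piecewise linear, and each of its pieces is given by one component. With a kink at $t$, where component $i$ is followed by component $j$, we associate the matrix

$$\frac{\beta(t)}{s_j-s_i}\,(e_i-e_j)(e_i-e_j)^\top .$$

Let $S_h$ be the sum of these matrices, restricted to $Y$.

**Lemma 3.16** *Let $h$ be a simple line. Suppose that $S_h$ is nonsingular and that every component occurs in a piece of positive $\beta$-measure. Then there are $A$ of rank $q$ and $\theta\in\mathcal S$ such that all solutions of (3.3) are regular, and one of them has the sign of $\det S_h$.*

*Proof* Subtracting a multiple of $e$, we may assume $b\in Y$. With $A_0z=-z_1s$ we have

$$\Phi_{A_0}(y)=\int\beta(t)\,\ell(y+ts)\,dt .$$

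Fix a compact interval whose interior contains all kinks and the support of $\beta$. By (L) and compactness, for $y$ near $b$ the function $\ell(y+ts)$ has the same sequence of pieces on this interval as $\ell(h(t))$. The kink from $i$ to $j$ is located at $(y_i-y_j)/(s_j-s_i)$.

The derivative $\partial_i\Phi_{A_0}(y)$ is the $\beta$-measure of the pieces given by component $i$. Hence $\theta^0=\nabla\Phi_{A_0}(b)$ lies in $\mathcal S$, and differentiation gives $D^2\Phi_{A_0}(b)|_Y=S_h$. On a small closed ball $W\subset Y$ around $b$, the map $\nabla\Phi_{A_0}-\theta^0$ thus has degree $\operatorname{sign}\det S_h$.

For $y\in W$ and almost every $z$, the point $y-A_0z$ lies in a cell, and the cells are open. By (3.2) and dominated convergence, $\nabla\Phi_{A_\nu}(y^\nu)\to\nabla\Phi_{A_0}(y)$ whenever $y^\nu\to y$ and $A_\nu\to A_0$ with $A_\nu$ of rank $q$. So $\nabla\Phi_A\to\nabla\Phi_{A_0}$ uniformly on $W$.

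Choose $A$ of rank $q$ close to $A_0$. By Sard's theorem, choose a regular value $\theta\in\mathcal S$ of $\nabla\Phi_A|_Y$ close to $\theta^0$. The degree on $W$ is unchanged, so some solution in $W$ has the required sign. □

**Proposition 3.17** *Let $\ell$ be of type (I) or (II), let $n\ge q$, and let $\eta$ be any mollifier. Then there are $A$ of rank $q$ and $\theta\in\mathcal S$ such that (3.3) has at least two regular solutions.*

*Proof* Suppose that $h$ is simple and that $\ell(h(t))$ has exactly $q$ pieces, one for each component, with $k$ concave kinks. After an increasing affine change of the parameter, all kinks lie in an interval where $\beta>0$. The $q-1$ vectors $e_i-e_j$ belonging to the kinks form a basis of $Y$. Hence $S_h$ is nonsingular with exactly $k$ negative eigenvalues, and Lemma 3.16 provides a solution of sign $(-1)^k$.

*Type (II).* Consider the simple lines

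$$h(t)=(t,\,-t,\,1+2t,\,1-2t),\qquad\tilde h(t)=(t,\,2t-1,\,-t,\,-2t-1).$$

Along $h$, both bounds in Lemma 3.15 equal $\max\{-|t|,1-2|t|\}$. The components occur in the order $1,3,4,2$, with one concave kink. Along $\tilde h$, both bounds equal $\min\{|t|,2|t|-1\}$. The order is $3,4,2,1$, with two concave kinks.

So either sign occurs for a suitable pair $(A,\theta)$ all of whose solutions are regular. One of the two signs differs from $\deg(\ell)$. A solution with that sign cannot be the only one.

*Type (I).* Here $\ell(-y)=-\ell(y)$. For the standard mollifier, which is even, $\nabla\Phi_A$ is therefore even and $D^2\Phi_A(0)=0$. The solutions for a regular value $\theta$ thus come in pairs $\pm y$, and $\deg(\ell)$ is even.

Now let $\eta$ be arbitrary. Choose $0=t_2<t_3<\dots<t_q<1$, and put

$$h_1(t)=0,\qquad h_i(t)=1+t_i^2-2t_it,\quad i\ge2 .$$

The functions $h_i$, $i\ge2$, are tangents to the parabola $1-t^2$. No three of them are concurrent, and two of them meet at height $1-t_it_j>0$. So $h$ is simple.

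Since $h_2\equiv1$, we have $\ell(h(t))=\max\{0,\min_{i\ge2}h_i(t)\}$, with pieces in the order $2,3,\dots,q,1$. Hence for some $(A,\theta)$ there is a solution, and all solutions are regular. Their number is even, because $\deg(\ell)$ is. □

*Proof of Theorem 3.6* Take a minor of the given function as in Lemma 3.15. Let $J$ be its index set, and let it arise by fixing $I^+$ to true and $I^-$ to false. Choose $A$ and $\theta$ by Proposition 3.17.

Put $f(x)=\theta^\top Ax+\|x\|^2$. Choose a smooth $g$ with $g_J(x)=Ax$ and $g_i(x)=\pm1$, $i\in I^\pm$, near the origin, and with $g=-e$ outside some ball. The origin is a nondegenerate KKT point with multiplier $\theta$, and its local function is the chosen minor. Proposition 3.9(a) provides two distinct nondegenerate KKT points of $P^\varepsilon$ which tend to the origin.

Under a $C^2$-small perturbation of the data near the origin, the nonsingular zero of (2.3) persists, and so do the signs of the $g_i$, $i\notin J$. We obtain a nondegenerate KKT point with the same local function and a nearby pair $(A,\theta)$. By (3.1) and the implicit function theorem, the two regular solutions persist as well. This proves stability.

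It remains to arrange Assumptions 3.1–3.3. Replace $g$ by $g+b$ and $f$ by $f+a^\top x$, with small vectors $b$ and $a$. The feasible set remains nonempty and compact. By Sard's theorem we can choose $b$ such that zero is a regular value of $g_K+b_K$ for all $K\subset I$. Then LICQ, and hence MFCQ, holds on the whole feasible set.

Let $Z_K$ be the zero set of $g_K+b_K$, and consider the map

$$(x,\lambda)\mapsto Dg_K(x)^\top\lambda-\nabla f(x)$$

on the $n$-dimensional manifold $Z_K\times\mathbb R^K$. Almost every $a$ is a regular value of all these maps, which gives SOC at all KKT points. Almost every $a$ also avoids the images of the hypersurfaces $\{\lambda_i=0\}$, which gives SCS. The perturbed data have all required properties. □

**Remark 3.18** The hypothesis on $\eta$ in Theorem 3.5 cannot simply be dropped. Let $n\ge3$, and consider the nested function $\ell(y)=\max\{\min\{y_1,y_2\},y_3\}$. The proof of Proposition 3.14 shows $\deg(\ell)=-1$.

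For the simple line $h(t)=(\frac12+t,\frac12-t,0)$ we have

$$S_h[v,v]=\beta(-\tfrac12)(v_1-v_3)^2-\tfrac12\beta(0)(v_1-v_2)^2+\beta(\tfrac12)(v_2-v_3)^2 .$$

If the mollifier satisfies $\beta(0)=0<\beta(\pm\frac12)$, this form is positive definite on $Y$. Lemma 3.16 then gives a model equation with a solution of sign $+1$, and hence with at least three regular solutions. The construction in the proof of Theorem 3.6 turns it into a problem in which a nested KKT point splits into at least three.
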